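\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\iReg}{\overline{\mathcal{R}}}
\DeclareMathOperator{\tops}{top}
\DeclareMathOperator{\Cut}{Cut}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{On the Pareto Regret Frontier across Cutoffs\\ in Online Ranking with Top-$k$ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online ranking with top-$k$ feedback, a learner repeatedly ranks $m$ objects and sees the relevance of the first $k$ only. For each cutoff $n$, the minimax regret over $T$ rounds under Precision@n is known to be $\Theta(T^{1/2})$. A ranking, however, is usually evaluated at several cutoffs. We ask which vectors of regrets, one for each cutoff, a single learner can guarantee. We characterize these vectors by an explicit family of inequalities, for all $m$, $k$ and $T$, up to a factor $O(\log^{3/2}m)$ that does not depend on $T$. In particular, for fixed $m$, regrets $O(T^{\alpha_n})$ with $\alpha_n\in[1/2,1]$ can be attained together if and only if $\alpha_j+2\alpha_n\ge2$ whenever $k\le j<n<m$. Thus at most one cutoff $n\ge k$ can beat $T^{2/3}$, and a rate-optimal learner for a cutoff $n>k$ must have linear regret under Pairwise Loss and Discounted Cumulative Gain. The whole frontier is attained, up to the factor above, by a polynomial-time algorithm that perturbs and sorts the objects in several stages.
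\end{abstract}

\section{Introduction}

Search engines and recommender systems show the same kind of list to readers of very different patience. Their rankings are therefore scored by Precision@n (P@n) at several cutoffs $n$, or by measures that blend all cutoffs, such as Pairwise Loss (PL) and Discounted Cumulative Gain (DCG). For a system that knows the average relevance of the objects, these goals agree: sorting by average relevance is optimal for all of them. This work asks whether they still agree for a system that has to learn.

We use the \emph{top-$k$ feedback} model of \citet{CT17}, in which only the first $k$ of the $m$ ranked objects are judged in each round. \citet{CT17} obtained $O(T^{2/3})$ regret for PL, DCG and P@n by sorting perturbed relevance estimates. \citet{ZT23} then found the minimax rates through the classification of partial monitoring games \citep{BFPRS14,LS19}. For PL and DCG the rate is $\Theta(T^{2/3})$ when $k\le m-2$ and $\Theta(T^{1/2})$ otherwise. For P@n it is $\Theta(T^{1/2})$ for every $k$, and they gave an algorithm with regret $O(nm^{n+1}\sqrt{nT\log m})$ and running time $m^{O(n)}$ per round.

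These rates suggest a question. The regrets under PL and DCG are positive combinations of the regrets under P@$1,\dots,$ P@$(m-1)$. Each summand is easy and the sum is hard, so the cutoffs must compete. \emph{Which cutoffs compete, and what does an improvement at one of them cost at the others?} Minimax rates for single measures do not answer this, and to our knowledge the question has not been studied.

Trade-offs of a related kind are known. \citet{Koolen13} and \citet{Lattimore15} described Pareto regret frontiers for experts and for bandits, with one loss and one coordinate for each comparator. We borrow the form of Lattimore's statement, although here there is one comparator and one coordinate for each loss. In stochastic bandits, small regret is known to limit the accuracy of a final recommendation \citep{BMS11} and of estimated gaps \citep{SW23}. Our lower bound rests on the same mechanism, which also underlies the $T^{2/3}$ lower bounds of partial monitoring. Simultaneous guarantees for many losses are the subject of U-calibration \citep{KLST23,FLMS26}, where feedback is full. TopRank \citep{LKLS18} ranks without knowing the position weights, in a stochastic model in which every rewarded position gives feedback. In our setting a single list must serve all cutoffs in every round, against an adversary, while most of its positions are unobserved.

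\textbf{Our contributions:} We determine the set of achievable regret vectors up to a factor $O(\log^{3/2}m)$. For fixed $m$, this gives the exact region of simultaneously achievable rates for any collection of position-weighted measures. The main difficulty is the upper bound, because different cutoffs need different learning rates while their top-$n$ sets must be nested. We resolve it with a multi-stage version of Follow the Perturbed Leader.

\section{Notations and Problem Setup}

Proofs omitted from the main text are in the appendix.

Let $m\ge2$ and $1\le k\le m$, and write $[m]=\{1,\dots,m\}$, $z_+=\max\{z,0\}$ and
\[
L=1+\ln m\ \ge\ 1+\tfrac12+\dots+\tfrac1m .
\]
The standard basis vectors are $e_a$, and $\tops_n(x)$ is the sum of the $n$ largest coordinates of $x$. A ranking $\sigma$ puts object $\sigma(i)$ at rank $i$. An oblivious adversary fixes relevance vectors $R_1,\dots,R_T\in\{0,1\}^m$. In round $t$ the learner, who knows $T$, draws a ranking $\sigma_t$ and observes $R_t(\sigma_t(1)),\dots,R_t(\sigma_t(k))$. The worst-case regret of a strategy $\pi$ under a gain function $G$ is
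\[
\Reg_G(\pi)=\max_{R_1,\dots,R_T}\Big\{\max_\sigma\sum_{t=1}^TG(\sigma,R_t)-\E\sum_{t=1}^TG(\sigma_t,R_t)\Big\}.
\]
We assume $T\ge m/k$. Shorter horizons are covered by Remark~\ref{rem:short}.

\section{Ranking Measures}\label{sec:measures}

\textbf{Precision@n.} For a \emph{cutoff} $n\in[m-1]$, let $P@n(\sigma,R)=\sum_{i\le n}R(\sigma(i))$, and let $\Reg_n(\pi)$ be the worst-case regret under this gain. We also need its stochastic counterpart,
\[
\iReg_n(\pi)=\sup_{\mu\in[0,1]^m}\E_\mu\sum_{t=1}^T\Big(\tops_n(\mu)-\sum_{i\le n}\mu(\sigma_t(i))\Big),
\]
where under $\E_\mu$ all $R_t(a)$ are independent Bernoulli variables with means $\mu(a)$. By Jensen's inequality, $0\le\iReg_n(\pi)\le\Reg_n(\pi)$.

\textbf{Positional measures.} Weights $w_1\ge\dots\ge w_m$, not all equal, define the gain $\sum_iw_iR(\sigma(i))$. We write $\Reg_w(\pi)$ for its worst-case regret, and put $\Cut(w)=\{n\in[m-1]:w_n>w_{n+1}\}$. P@n has $\Cut(w)=\{n\}$. DCG has $w_i=1/\log_2(1+i)$. PL counts the pairs in which an irrelevant object precedes a relevant one, and has the same regret as $w_i=-i$ \citep{Ailon14}. For DCG and PL, $\Cut(w)=[m-1]$.

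\begin{lem}[Reduction to cutoffs]\label{lem:mix}
For every strategy $\pi$ and positional measure $w$,
\[
\max_{n<m}\,(w_n-w_{n+1})\,\iReg_n(\pi)\le\Reg_w(\pi)\le\sum_{n<m}(w_n-w_{n+1})\,\Reg_n(\pi).
\]
\end{lem}

\section{Summary of Results}

\begin{enumerate}
\item Up to a factor $O(L^{3/2})$, the achievable vectors $(\Reg_1,\dots,\Reg_{m-1})$ are those that satisfy the inequalities \eqref{eq:adm} below (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item For fixed $m$, a learner may favor one cutoff $n\ge k$ with regret $T^\alpha$, where $1/2\le\alpha<2/3$. The exact price is $T^{2-2\alpha}$ at the cutoffs $k,\dots,n-1$ and $T^{1-\alpha/2}$ at the cutoffs after $n$. The cutoffs before $k$ keep the rate $T^{1/2}$ (Corollary~\ref{cor:rates}).
\item One algorithm attains all these guarantees in expected time polynomial in $m$ per round, with a degree that does not depend on the cutoffs.
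\end{enumerate}

\section{The Regret Frontier for P@n}\label{sec:frontier}

For $B\in[0,\infty)^{m-1}$, put $B_0=0$ and
\[
N_j(B)=(k-j)_+T+B_j,\qquad 0\le j<m .
\]
To interpret this quantity, suppose that $j$ objects are clearly better than the rest. A learner with regret $B_j$ at cutoff $j$ can afford about $N_j(B)$ judgments of the other $m-j$ objects. With these it has to find the best $n-j$ of them, for each $n>j$.

\begin{defn}[Admissible vectors]
A vector $B\in[0,\infty)^{m-1}$ is \textbf{admissible} if
\begin{equation}\label{eq:adm}
B_n\sqrt{N_j(B)}\ \ge\ \frac{(n-j)(m-n)}{\sqrt{m-j}}\;T\qquad\text{for all }0\le j<n\le m-1 .
\end{equation}
\end{defn}

Increasing coordinates preserves admissibility. The next two theorems say that these pairwise constraints are the only ones.

\begin{thm}[Lower bound]\label{thm:lower}
There is a universal constant $C$ such that, for every strategy $\pi$, the vector $(C\,\iReg_n(\pi))_{n<m}$ is admissible. Hence so is $(C\,\Reg_n(\pi))_{n<m}$.
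\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
For every admissible $B$ there is a strategy $\pi$ with
\[
\Reg_n(\pi)\le1200\,L^{3/2}B_n\qquad\text{for all }n\in[m-1].
\]
Its expected running time per round is $O(m^2\log m\cdot\min\{m,\log(mT)\})$.
\end{thm}

\textbf{Discussion.} The constraints with $j=0$ read
\begin{equation}\label{eq:single}
B_n\ \ge\ B_n^*:=n(m-n)\sqrt{T/(mk)} .
\end{equation}
Taking $B_n=B_n^*$ and the other coordinates large shows that $B_n^*$ is the minimax regret of P@n alone, up to $O(L^{3/2})$. Even in this special case, the bound and the running time replace the $m^{O(n)}$ dependence in \citet{ZT23} by a fixed polynomial.

The cutoffs $1,\dots,k$ do not compete with each other. For $j<n\le k$ we have $\frac{k-j}{k}\cdot\frac{m-j}{m}\ge(\frac{n-j}{n})^2$, so $B_n^*$ satisfies \eqref{eq:adm} whatever $B_j$ is. For $k\le j<n$, in contrast, \eqref{eq:adm} is a lower bound of order $T^2$ on $B_jB_n^2$. Since Theorem~\ref{thm:lower} uses only i.i.d.\ relevance, the stochastic and adversarial frontiers agree up to $O(L^{3/2})$.

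\begin{rem}\label{rem:short}
A uniformly random ranking loses at most $n(1-n/m)$ per round in expectation against any fixed top-$n$ set, so it has $\Reg_n\le n(m-n)T/m$. If $T<m/k$, this is optimal up to a constant at every cutoff, by inequality \eqref{eq:capped} in the appendix with $j=0$.
\end{rem}

\section{Simultaneous Regret Rates for PL, DCG and P@n}\label{sec:rates}

We first fix $m$ and $k$ and let $T$ grow. The strategy may depend on $T$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:mix}, no positional measure admits an exponent below $1/2$.

\begin{cor}[Achievable exponents]\label{cor:rates}
Let $w^1,\dots,w^d$ be positional measures and let $\alpha_1,\dots,\alpha_d\in[1/2,1]$. One learner can have $\Reg_{w^i}=O(T^{\alpha_i})$ for all $i$ if and only if
\[
\alpha_i+2\alpha_{i'}\ge2\quad\text{whenever there are }j\in\Cut(w^i),\ n\in\Cut(w^{i'})\text{ with }k\le j<n .
\]
The case $i=i'$ is included.
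\end{cor}

\textbf{Rates for all cutoffs.} Let $k\le m-2$, and let $\alpha_n$ be the exponent for P@n. The constraints are $\alpha_j+2\alpha_n\ge2$ for $k\le j<n$. They hold for any two exponents that are at least $2/3$, and fail for any two below $2/3$. The Pareto-optimal exponent vectors are therefore exactly the following, for $n^*\in\{k,\dots,m-1\}$ and $\alpha\in[1/2,2/3]$:
\[
\alpha_n=\begin{cases}
1/2,& n<k,\\
2-2\alpha,& k\le n<n^*,\\
\alpha,& n=n^*,\\
1-\alpha/2,& n>n^*.
\end{cases}
\]
The price is not symmetric. With top-1 feedback, regret $O(T^{1/2})$ for P@1 costs $T^{3/4}$ for P@2, whereas regret $O(T^{1/2})$ for P@2 forces linear regret for P@1.

\textbf{Rates for P@n together with PL or DCG.} Let $k\le m-2$ and $\alpha\in[1/2,2/3]$. Among learners with $\Reg_n=O(T^\alpha)$, the best exponent for PL or DCG is $2/3$ if $n<k$, is $1-\alpha/2$ if $n=k$, and is $2-2\alpha$ if $n>k$.

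\textbf{Discussion.} With $d=1$, Corollary~\ref{cor:rates} explains the threshold found by \citet{ZT23}: PL and DCG are hard exactly when $\{k,\dots,m-1\}$ contains two cutoffs. It also shows what the improvement from $T^{2/3}$ to $T^{1/2}$ for P@n costs. If $n>k$, every learner with the improved rate has linear regret under PL and DCG, however it orders the objects that P@n leaves free.

The finite-time bounds also give the price of not knowing the measure. Let $\mathcal W$ be the set of positional measures with nonnegative weights that sum to one. It contains the normalized precision $P@n/n$ for every $n$.

\begin{cor}[Unknown position weights]\label{cor:unknown}
If $k\le m/4$, then for universal constants $c_1,c_2>0$,
\[
c_1(m/k)^{1/3}T^{2/3}\le\inf_\pi\sup_{w\in\mathcal W}\Reg_w(\pi)\le c_2L^{3/2}(m/k)^{1/3}T^{2/3}.
\]
\end{cor}

\section{Efficient Algorithm for Attaining the Frontier}\label{sec:algo}

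Fix an admissible $B$. If $kT<Lm$, uniformly random rankings give $\Reg_n\le B_n^*\sqrt{kT/m}\le\sqrt L\,B_n$, by Remark~\ref{rem:short} and \eqref{eq:single}. From now on we assume $kT\ge Lm$.

The idea is as follows. In each round the learner draws a provisional ranking and promotes $k$ of its positions to the top, where they are judged. The budgets $B_j$ limit how often deep positions can be promoted. Estimates for deep objects are therefore noisier and need a smaller learning rate. So we fill the ranking block by block, adding a larger perturbation to the unranked objects before each block. The earlier perturbations are \emph{kept}. Because of this, the probabilities of being in the top $n$ form the gradient of a potential, for every $n$ at once. We can then use the potential analysis of Follow the Perturbed Leader \citep{KV05,ALST14,ALT15} separately at each cutoff.

\subsection{The Algorithm}

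For $0\le j<m$ define
\[
\nu_j=(k-j)_++\frac{\sqrt L\,B_j}{T},\qquad q_j=\min_{0\le i\le j}\frac{\nu_i}{m-i},\qquad v_j=(m-j)\sqrt{q_j},
\]
and let $v_m=0$. Both $q_j$ and $v_j$ are nonincreasing, and $q_0=k/m$. Put $j_0=0$, and let $j_{h+1}$ be the smallest $j>j_h$ with $v_j\le v_{j_h}/2$, until $j_H=m$. For $0\le h<H$, \emph{block} $h$ consists of the positions $j_h+1,\dots,j_{h+1}$. Its parameters are
\[
b_h=j_{h+1}-j_h,\quad M_h=m-j_h,\quad Q_h=q_{j_h},\quad V_h=M_h\sqrt{Q_h},\quad \eta_h=\frac1{128}\sqrt{\frac{LQ_h}{T}} .
\]
The position $i=j_h+u$, with $1\le u\le b_h$, gets the preliminary promotion rate
\[
\bar r_i=\min\Big\{1,\ \frac{Q_hM_h}{16}\Big(\frac1{b_h}+\frac1{uL}\Big)\Big\}.
\]

\begin{lem}[Properties of the blocks]\label{lem:blocks}
\leavevmode
\begin{enumerate}
\item[(a)] $B_n\ge(n-j)(m-n)\sqrt T/v_j$ for $0\le j<n<m$.
\item[(b)] $m-j>M_h/2$ for $j_h\le j<j_{h+1}$. Also $Q_hM_h\le2^{-h}k$ and $j_1>k/3$.
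\item[(c)] $\sum_{i>j}\bar r_i\le\nu_j$ for $0\le j<m$.
\item[(d)] $\bar r_i\ge Q_h/16\ge4\eta_0$ for $i\le j_{h+1}$. Also $H=O(\min\{m,\log(mT)\})$.
\end{enumerate}
\end{lem}

By (c), $\sum_i\bar r_i\le k$. Raise $\bar r_1,\bar r_2,\dots$ to $1$ in this order, stopping as soon as the sum equals $k$, and call the result $r$. Systematic sampling gives a random set $I\subseteq[m]$ with $|I|=k$ and $\P(i\in I)=r_i$: draw $\xi$ uniformly from $[0,1)$, and include $i$ if the interval $[\sum_{l<i}r_l,\sum_{l\le i}r_l)$ meets $\xi+\mathbb Z$.

The perturbations are standard logistic variables, with $\P(Z>z)=\bar F(z)=1/(1+e^z)$. Importance weights are estimated by the geometric resampling of \citet{NB16}. See Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Staged Follow the Perturbed Leader}\label{alg:main}
\begin{algorithmic}[1]
\Function{Draw}{$x$}
\State $y\gets x$; all objects are unranked
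\For{$h=0,\dots,H-1$}
\State For each unranked $a$, draw a fresh logistic $Z_{h,a}$ and set $y_a\gets y_a+Z_{h,a}/\eta_h$
\State Let $\tau(j_h+1),\dots,\tau(j_{h+1})$ be the $b_h$ unranked objects of largest $y_a$, best first
\EndFor
\State Draw $I$ independently and \Return $(\tau,I)$
\EndFunction
\State $x_1\gets0$
\For{$t=1,\dots,T$}
\State $(\tau_t,I_t)\gets\textsc{Draw}(x_t)$
\State Play $\sigma_t$: first the objects of $\tau_t(I_t)$, then the others, each group in the order of $\tau_t$
\For{$a\in\tau_t(I_t)$}
\State Call $\textsc{Draw}(x_t)$ until its output has $a\in\tau(I)$; let $K_{t,a}$ be the number of calls
\EndFor
\State $g_{t,a}\gets K_{t,a}R_t(a)$ for $a\in\tau_t(I_t)$, and $g_{t,a}\gets0$ otherwise
\State $x_{t+1}\gets x_t+g_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}[Cost of promotion]\label{lem:promotion}
For all $n$ and $t$, $\ \E[P@n(\tau_t,R_t)-P@n(\sigma_t,R_t)]\le\sqrt L\,B_n/T$.
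\end{lem}

\subsection{Regret Analysis}

Fix a cutoff $n$, and let $\ell$ be the block that contains position $n$. For $h\le\ell$, let $c_h=\min\{j_{h+1},n\}-j_h\ge1$ be the number of top-$n$ positions in block $h$. For $(\tau,I)=\textsc{Draw}(x)$, define
\[
s_{h,a}(x)=\P\big(j_h<\tau^{-1}(a)\le j_h+c_h\big),\qquad
p_a(x)=\sum_{h\le\ell}s_{h,a}(x),\qquad
o_a(x)=\sum_{i=1}^mr_i\,\P(\tau(i)=a).
\]
Thus $p_a$ is the probability that $a$ is in the provisional top $n$, and $o_a$ is the probability that $a$ is judged. By Lemma~\ref{lem:blocks}(d), $o_a\ge4\eta_0$.

\begin{lem}[Potential]\label{lem:potential}
There is a function $\Phi:\R^m\to\R$ such that, for all $x,g\in\R^m$,
\[
\Phi(x+g)-\Phi(x)=\int_0^1g\cdot p(x+ug)\,du
\quad\text{and}\quad
0\le\Phi(x)-\tops_n(x)\le L\sum_{h\le\ell}\frac{\min\{n-j_h,\,m-n\}}{\eta_h}.
\]
\end{lem}

The early stages have large learning rates, and they also affect the top-$n$ set. The next two lemmas control this effect. Stage $h$ matters only for objects that it is likely to select, and those objects are judged often.

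\begin{lem}[Sensitivity]\label{lem:sens}
The function $p_a$ is nondecreasing in $x_a$ and nonincreasing in every other coordinate. For $\lambda\ge0$,
\[
p_a(x+\lambda e_a)-p_a(x)\le4\lambda e^{2\eta_0\lambda}\sum_{h\le\ell}\eta_h\,\frac{m-n}{M_h}\,s_{h,a}(x).
\]
\end{lem}

\begin{lem}[Variance]\label{lem:var}
Let $\Gamma_h(x)=\sum_as_{h,a}(x)/o_a(x)$. Put $L_h=1$ for $h<\ell$ and $L_\ell=L$. For all $x$,
\[
\Gamma_0(x)\le\frac{320\,c_0}{Q_0}\qquad\text{and}\qquad\Gamma_h(x)\le\frac{64\,L_hc_h}{Q_h}+2M_h\quad(1\le h\le\ell).
\]
\end{lem}

\textbf{Proof of Theorem~\ref{thm:upper}.}
\begin{proof}
Given the past, $a$ is judged with probability $o_a=o_a(x_t)$, and $K_{t,a}$ is then geometric with mean $1/o_a$. So $g_t$ has conditional mean $R_t$, and a round makes $m+1$ calls to \textsc{Draw} in expectation. Each call takes time $O(Hm\log m)$, which gives the running time.

Since $g_t\ge0$, monotonicity gives $p_a(x_t+ug_t)\le p_a(x_t+g_{t,a}e_a)$ for $u\in[0,1]$. By Jensen's inequality and Lemma~\ref{lem:potential}, $\tops_n(\sum_tR_t)\le\E\,\Phi(x_{T+1})$. Also $\E[g_t\cdot p(x_t)]=\E\,P@n(\tau_t,R_t)$. Summing the increments of $\Phi$ and using Lemma~\ref{lem:promotion}, we find that the regret at cutoff $n$ is at most $\sqrt L\,B_n+\Phi(0)+\Sigma$, where
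\[
\Sigma=\E\sum_{t,a}g_{t,a}\big(p_a(x_t+g_{t,a}e_a)-p_a(x_t)\big).
\]
Put $A=B_n/((m-n)\sqrt T)$. Lemma~\ref{lem:blocks}(a) says that $1/v_j\le A/(n-j)$ for $j<n$. Hence
\begin{equation}\label{eq:sums}
\sum_{h\le\ell}\frac{c_h}{V_h}\le\sum_{j=0}^{n-1}\frac1{v_j}\le AL,\qquad \frac{c_\ell}{V_\ell}\le A,\qquad\sum_{h\le\ell}\frac{L_hc_h}{V_h}\le2AL .
\end{equation}

\emph{Bound on $\Phi(0)$.} We have $\min\{n-j_h,m-n\}\le2(n-j_h)(m-n)/M_h$. Since $n-j_h=c_h+\dots+c_\ell$ and $V_{h+1}\le V_h/2$, we also have $\sum_{h\le\ell}(n-j_h)/V_h\le2\sum_{h\le\ell}c_h/V_h$. Therefore
\[
\Phi(0)\le256\sqrt{LT}\,(m-n)\sum_{h\le\ell}\frac{n-j_h}{V_h}\le512\,L^{3/2}B_n .
\]

\emph{Bound on $\Sigma$.} Let $K$ be geometric with success probability $o\ge4\eta_0$. Put $z=e^{2\eta_0}\le(1-o/2)^{-1}\le2$ and $y=(1-o)z\le1-o/2$. Then
\[
\E[K^2e^{2\eta_0K}]=\frac{oz(1+y)}{(1-y)^3}\le\frac{32}{o^2}.
\]
So $g_{t,a}^2e^{2\eta_0g_{t,a}}$ has conditional mean at most $32/o_a$. Lemmas~\ref{lem:sens} and~\ref{lem:var} now give
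\[
\Sigma\le128\,(m-n)\sum_t\sum_{h\le\ell}\frac{\eta_h\,\E\,\Gamma_h(x_t)}{M_h}
\le\sqrt{LT}\,(m-n)\Big(320\sum_{h\le\ell}\frac{L_hc_h}{V_h}+2\sum_{h=1}^{\ell}\sqrt{Q_h}\Big).
\]
The last sum is empty unless $n>j_1>k/3$. Its terms with $Q_hM_h\le1$ satisfy $\sqrt{Q_h}\le1/V_h\le c_h/V_h$, so they total at most $AL$. By Lemma~\ref{lem:blocks}(b) there are at most $\log_2k\le2L$ other terms, and each is at most $\sqrt{k/m}=k/v_0\le3n/v_0\le3A$. The sum is thus at most $7AL$. With \eqref{eq:sums}, this yields $\Sigma\le654\,L^{3/2}B_n$. Adding the three contributions proves the theorem.
\end{proof}

\textbf{Discussion.} The potential depends on $n$, but the algorithm does not. The logistic law is used in two ways. Its log-density is Lipschitz, which lets us extend the hazard rate argument of \citet{ALT15} across stages. Its odds are exponential in the threshold, which gives the bound on $\Gamma_0$ and hence the factor $1/\sqrt k$ in the regret at cutoffs much smaller than $k$.

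\section{Conclusion}

Although one ranking is optimal in hindsight for all cutoffs, under top-$k$ feedback with $k\le m-2$ no learner is optimal for all of them. We have shown that the conflict is described by one inequality for each pair of cutoffs, together with the single-cutoff bounds, and that an efficient algorithm meets any budget satisfying these inequalities. For fixed $m$ the description is tight up to constants. For growing $m$ a factor $O(\log^{3/2}m)$ remains between our upper and lower bounds, and we do not know how much of it is necessary.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{ALST14}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Abernethy et~al.(2015)]{ALT15}
J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. In \emph{NIPS}, 2015.

\bibitem[Ailon(2014)]{Ailon14}
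N.~Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. In \emph{AISTATS}, 2014.

\bibitem[Bart\'ok et~al.(2014)]{BFPRS14}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 39(4):967--997, 2014.

\bibitem[Bubeck et~al.(2011)]{BMS11}
S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. \emph{Theor. Comput. Sci.}, 412(19):1832--1852, 2011.

\bibitem[Chaudhuri and Tewari(2017)]{CT17}
S.~Chaudhuri and A.~Tewari. Online learning to rank with top-k feedback. \emph{J. Mach. Learn. Res.}, 18(103):1--50, 2017.

\bibitem[Frongillo et~al.(2026)]{FLMS26}
R.~Frongillo, H.~Luo, N.~A. Mehta, and J.~Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.

\bibitem[Kalai and Vempala(2005)]{KV05}
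A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71(3):291--307, 2005.

\bibitem[Kleinberg et~al.(2023)]{KLST23}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.

\bibitem[Koolen(2013)]{Koolen13}
W.~M. Koolen. The Pareto regret frontier. In \emph{NIPS}, 2013.

\bibitem[Lattimore(2015)]{Lattimore15}
T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NIPS}, 2015.

\bibitem[Lattimore et~al.(2018)]{LKLS18}
T.~Lattimore, B.~Kveton, S.~Li, and C.~Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. In \emph{NeurIPS}, 2018.

\bibitem[Lattimore and Szepesv\'ari(2019)]{LS19}
T.~Lattimore and C.~Szepesv\'ari. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In \emph{ALT}, 2019.

\bibitem[Neu and Bart\'ok(2016)]{NB16}
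G.~Neu and G.~Bart\'ok. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. \emph{J. Mach. Learn. Res.}, 17:1--21, 2016.

\bibitem[Simchi-Levi and Wang(2023)]{SW23}
D.~Simchi-Levi and C.~Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. In \emph{AISTATS}, 2023.

\bibitem[Zhang and Tewari(2023)]{ZT23}
M.~Zhang and A.~Tewari. On the minimax regret in online ranking with top-k feedback. arXiv:2309.02425, 2023.

\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:measures} and~\ref{sec:frontier}}

\textbf{Proof of Lemma~\ref{lem:mix}.}
\begin{proof}
The gain equals $\sum_{n<m}(w_n-w_{n+1})P@n(\sigma,R)+w_m\sum_aR(a)$, and sorting by $\sum_tR_t$ maximizes the total of every $P@n$. On each sequence, the regret under $w$ is therefore the same combination of the regrets at the cutoffs. This gives the upper bound. For the lower bound, average this identity over i.i.d.\ sequences with mean $\mu$. By Jensen's inequality, the averaged regret at cutoff $n$ is at least the expectation in the definition of $\iReg_n$, which is nonnegative. Keep one term and take the supremum over $\mu$.
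\end{proof}

\textbf{Proof of Theorem~\ref{thm:lower}.}
\begin{proof}
Write $B_i=\iReg_i(\pi)$ and fix $0\le j<n<m$. Let
\[
M=m-j,\quad N=N_j(B),\quad u=\min\{n-j,m-n\},\quad \rho=\frac uM\le\frac12,\quad \varepsilon=\frac1{56}\min\big\{1,\sqrt{M/N}\big\},
\]
where the last minimum is $1$ if $N=0$.

\emph{The instances.} Objects $1,\dots,j$ have mean $1$. Each object of $U=\{j+1,\dots,m\}$ belongs to a random set $S$ independently with probability $\rho$. Objects of $U\setminus S$ have mean $1/2$. If $n-j\le m-n$, objects of $S$ have mean $1/2+\varepsilon$, and $G_t$ denotes the first $u$ objects of $U$ in $\sigma_t$. Otherwise they have mean $1/2-\varepsilon$, and $G_t$ denotes the last $u$ objects of $U$ in $\sigma_t$. Moving $1,\dots,j$ to the front of $\sigma_t$ cannot decrease the sum of the first $n$ means. Hence, in both cases,
\begin{equation}\label{eq:lb1}
B_n\ge\varepsilon\sum_{t=1}^T\E\big[\min\{|S|,u\}-|G_t\cap S|\big].
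\end{equation}
For integers $i\ge0$ we have $\min\{i,u\}\ge u(1-(1-1/u)^i)$, with $0^0=1$. So
\begin{equation}\label{eq:lb2}
\E\min\{|S|,u\}\ge u\big(1-(1-1/M)^M\big)\ge(1-e^{-1})u\ge\tfrac{10}{16}u .
\end{equation}

\emph{The number of judgments.} Let $T_a$ be the number of rounds in which $a$ is judged. In any round, the number of judged objects of $U$ is at most $(k-j)_+$ plus the number of objects of $U$ in the top $j$. Each of the latter lowers the sum of the first $j$ means by at least $1/4$. Therefore
\[
\sum_{a\in U}\E\,T_a\le(k-j)_+T+4B_j\le4N .
\]

\emph{The information obtained.} Let $\P^1_a$ and $\P^0_a$ be the laws of the rankings and the feedback given $a\in S$ and given $a\notin S$. Let $\delta_a$ be their total variation distance. The relative entropy of a fair coin with respect to a coin of mean $1/2\pm\varepsilon$ is $-\frac12\ln(1-4\varepsilon^2)\le3\varepsilon^2$. We apply the chain rule for each value of $S\setminus\{a\}$ and average by convexity, obtaining
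\[
\mathrm{KL}(\P^0_a\,\|\,\P^1_a)\le3\varepsilon^2\,\E[T_a\mid a\notin S]\le6\varepsilon^2\,\E\,T_a .
\]
The Pinsker and Cauchy--Schwarz inequalities give $\sum_{a\in U}\delta_a\le\varepsilon\sqrt{12MN}\le M/16$. The unconditional law is a mixture of $\P^1_a$ and $\P^0_a$, so
\[
\E|G_t\cap S|=\rho\sum_{a\in U}\P^1_a(a\in G_t)\le\rho\sum_{a\in U}\big(\P(a\in G_t)+\delta_a\big)\le\rho u+\frac{\rho M}{16}\le\tfrac9{16}u .
\]
With \eqref{eq:lb1} and \eqref{eq:lb2}, this gives $B_n\ge\varepsilon uT/16$. Since $u\ge(n-j)(m-n)/M$,
\begin{equation}\label{eq:capped}
B_n\ge c\,\frac{(n-j)(m-n)}{M}\,T\min\big\{1,\sqrt{M/N}\big\},\qquad c=\frac1{896}.
\end{equation}
So far we have not used $kT\ge m$.

\emph{Removing the minimum.} For $j=0$ we have $N=kT\ge M$, so \eqref{eq:capped} gives $B_i\ge cB_i^*$ for every cutoff $i$. Now let $j$ be arbitrary. If $j\le k/2$, then $N\ge kT/2\ge M/2$. If $j>k/2$, then $N\ge cB_j^*\ge\frac c2M\sqrt{kT/m}\ge\frac c2M$. In either case $\min\{1,\sqrt{M/N}\}\ge\sqrt{c/2}\,\sqrt{M/N}$. Substituting this in \eqref{eq:capped} shows that $CB$ is admissible for $C=\sqrt2\,c^{-3/2}$.
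\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

\textbf{Proof of Corollary~\ref{cor:rates}.}
\begin{proof}
Suppose the rates are attained, and let $j,n$ be as in the statement. Lemma~\ref{lem:mix} gives $\iReg_j=O(T^{\alpha_i})$ and $\iReg_n=O(T^{\alpha_{i'}})$. Theorem~\ref{thm:lower} gives $\iReg_j\,\iReg_n^{\,2}=\Omega(T^2)$. Hence $\alpha_i+2\alpha_{i'}\ge2$.

Conversely, let $\beta_n$ be the smallest $\alpha_i$ with $n\in\Cut(w^i)$, and let $\beta_n=1$ if there is none. Then $\beta_j+2\beta_n\ge2$ for all $k\le j<n$. The vector $B_n=m^2T^{\beta_n}$ is admissible: for $j<k$ use $N_j(B)\ge T$ and $\beta_n\ge1/2$, and for $j\ge k$ use $\beta_n+\beta_j/2\ge1$. Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:mix}.
\end{proof}

\textbf{Proof of Corollary~\ref{cor:unknown}.}
\begin{proof}
Let $X=(m/k)^{1/3}T^{2/3}\le T$ and $B_n=nX$. Then $N_j(B)\ge kX$ for all $j$, so $B_n\sqrt{N_j(B)}\ge n\sqrt m\,T$ and $B$ is admissible. For $w\in\mathcal W$ we have $\sum_{n<m}n(w_n-w_{n+1})\le1$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:mix} give the upper bound.

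If $\sup_{w\in\mathcal W}\Reg_w(\pi)=Y$, then $\Reg_n(\pi)\le nY$ for all $n$. Apply Theorem~\ref{thm:lower} with $j=k$ and $n=\lfloor m/2\rfloor\ge2k$. This gives $C^{3/2}nY\sqrt{kY}\ge n\sqrt m\,T/4$, which is the lower bound.
\end{proof}

\section{Proofs for Section~\ref{sec:algo}}

\textbf{Proof of Lemma~\ref{lem:blocks}.}
\begin{proof}
We first bound $q_j$ from below. If $i\le k/2$, then $\nu_i/(m-i)\ge k/(2m)$. If $i>k/2$, then \eqref{eq:single} gives $\nu_i/(m-i)\ge i\sqrt{L/(mkT)}$. As $kT\ge Lm$, it follows that
\begin{equation}\label{eq:qmin}
q_j\ge\tfrac12\sqrt{Lk/(mT)}=64\eta_0\qquad(0\le j<m).
\end{equation}

(a) Choose $i\le j$ with $q_j=\nu_i/(m-i)$. Since $N_i(B)\le T\nu_i$, admissibility gives
\[
B_n\ge\frac{n-i}{m-i}\,(m-n)\sqrt{T/q_j}\ge\frac{n-j}{m-j}\,(m-n)\sqrt{T/q_j}.
\]

(b) For $j_h\le j<j_{h+1}$ we have $v_j>V_h/2$ and $q_j\le Q_h$, so $m-j>M_h/2$. The quantity $Q_hM_h=V_h\sqrt{Q_h}$ equals $k$ for $h=0$ and at least halves from each block to the next. If $j\le k/3$, then $q_j\ge(k-j)/m\ge\frac23q_0$ and $m-j\ge\frac23m$. So $v_j\ge(2/3)^{3/2}v_0>v_0/2$, and hence $j_1>k/3$.

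(c) The rates $\bar r_i$ in block $h$ sum to at most $Q_hM_h/8$. For $j_h\le j<j_{h+1}$, the halving just shown gives
\[
\sum_{i>j}\bar r_i\le\frac{Q_hM_h}4=\frac{V_h^2}{4M_h}\le\frac{v_j^2}{m-j}=q_j(m-j)\le\nu_j .
\]

(d) The first claim follows from $b_h\le M_h$, from $1\ge Q_0\ge Q_1\ge\cdots$, and from \eqref{eq:qmin}. Finally, $H\le m$, and \eqref{eq:qmin} gives $2^{H-1}\le v_0/v_{m-1}\le m(4T)^{1/4}$.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:promotion}.}
\begin{proof}
Let $D$ count the objects that are in the top $n$ of $\tau_t$ but not of $\sigma_t$. The difference in gain is at most $D$. If $n\ge k$, the top $n$ of $\sigma_t$ comes from the positions $I_t$ and from the first $n-k$ positions outside $I_t$. The latter lie in $[n]$, so $D=|I_t\setminus[n]|$. If $n<k$, the positions $I_t\cap[n]$ come first, so $D\le n-|I_t\cap[n]|=|I_t\setminus[n]|-(k-n)$. In both cases,
\[
\E D\le\sum_{i>n}r_i-(k-n)_+ .
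\]
By the construction of $r$, either $r_1=\dots=r_n=1$, or $r_i=\bar r_i$ for all $i>n$. In the first case the right side is zero. In the second it is at most $\sqrt L\,B_n/T$, by Lemma~\ref{lem:blocks}(c).
\end{proof}

The next two proofs use the following terms. A \emph{selection process} starts from a vector of values and runs through a fixed list of stages. Each stage adds i.i.d.\ logistic noise of a prescribed scale to the remaining values, then selects and removes a prescribed number of the largest. At least one object is never selected. The top $n$ of $\tau$ is the output of the selection process with scales $1/\eta_h$ and counts $c_h$, for $0\le h\le\ell$. The stages after any given one form a selection process on the remaining objects.

At any stage we may \emph{assign noise by rank}: the $i$-th noise variable goes to the remaining object whose current value is $i$-th largest, with ties broken by index. This does not change the law of the process. With the noise fixed, the stage then acts on the sorted vector of remaining values by adding a fixed vector, sorting, and deleting the leading entries. Each of these maps is coordinatewise nondecreasing and $1$-Lipschitz in the maximum norm.

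We also use three facts about the logistic law, whose density we call $f$. It is symmetric about $0$. Both $\ln f$ and $\ln\bar F$ are $1$-Lipschitz. Finally, $\bar F(z)\le e^{-z}$, so by comparison with exponential variables the maximum of at most $m$ independent copies has mean at most $L$.

\medskip
\textbf{Proof of Lemma~\ref{lem:potential}.}
\begin{proof}
Let $Y(x)$ be the sum of the values of the $n$ selected objects, each taken when it is selected, and let $\Phi(x)=\E\,Y(x)$. Assign noise by object at stage $0$ and by rank afterwards. For every fixed noise, $Y$ is then $n$-Lipschitz in the maximum norm. For fixed $x$, almost surely no two remaining values are tied after any perturbation. In that case all orderings are unchanged in a neighborhood of $x$, and on this neighborhood $Y$ is a constant plus the sum of the coordinates of the selected objects. By dominated convergence, $\Phi$ has derivative $g\cdot p(x)$ in direction $g$ at every $x$. As $\Phi$ is Lipschitz, the integral formula follows.

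For $h\le\ell$, let $y$ be the vector of remaining values just before stage $h$, and let $d=n-j_h$. Let $Y_h$ be the sum of the values selected so far plus $\tops_d(y)$. Then $Y_0=\tops_n(x)$, and we put $Y_{\ell+1}=Y(x)$. Selecting the $c_h\le d$ largest values only moves terms from the second summand to the first. So, with $Z$ the noise vector of stage $h$,
\[
Y_{h+1}-Y_h=\tops_d(y+Z/\eta_h)-\tops_d(y).
\]
The conditional mean of this increment is nonnegative by Jensen's inequality, and at most $\E\tops_d(Z)/\eta_h$ by subadditivity. We have $\E\tops_d(Z)\le dL$. Since $Z$ has $d+(m-n)$ coordinates, $\tops_d(Z)=\sum_aZ_a+\tops_{m-n}(-Z)$, so also $\E\tops_d(Z)\le(m-n)L$. Summing over $h$ completes the proof.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:sens}.}
\begin{proof}
\emph{Thresholds.} Run the process, with the same counts, on the objects other than $a$. Let $\theta_h$ be the smallest value that it selects at stage $h$. Let $W_h=\sum_{i\le h}Z_{i,a}/\eta_i$ be the accumulated noise of $a$, which is independent of the thresholds. As long as $a$ is unselected, the other objects behave identically with and without $a$. So, almost surely, $a$ is selected at the first stage with $x_a+W_h>\theta_h$, and is never selected if there is no such stage.

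This shows that $p_a$ is nondecreasing in $x_a$. Assigning noise by rank in the process without $a$ makes every $\theta_h$ nondecreasing in the other coordinates, so $p_a$ is nonincreasing in them.

\emph{A leader is rarely left out.} The monotonicity just proved holds for every selection process. If $a$ starts with the largest value, exchanging its value with that of another object cannot help $a$. By symmetry, $a$ is at least as likely to be selected as any other object. Consider now the stages after some $h<\ell$, which leave out $m-n$ of $m-j_h-c_h$ objects. An object that enters them with the largest value is left out with probability at most $(m-n)/(m-j_h-c_h)$. Changing the value of an object by $\lambda$ changes the density of its next perturbed value by a factor at most $e^{\eta_{h+1}\lambda}\le e^{\eta_0\lambda}$. Hence an object that enters within $\lambda$ of the largest value is left out with probability at most
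\begin{equation}\label{eq:leftout}
e^{\eta_0\lambda}\,\frac{m-n}{m-j_h-c_h}\ \le\ 4e^{\eta_0\lambda}\,\frac{m-n}{M_h}.
\end{equation}
For this inequality, put $j=j_h+c_h-1$. Then $m-j\ge2$, so $m-j-1\ge(m-j)/2>M_h/4$ by Lemma~\ref{lem:blocks}(b). The bound \eqref{eq:leftout} is also valid for $h=\ell$, where its left side is at least $1$.

\emph{Raising $x_a$.} Assign noise by object, and use the same noise for $x$ and $x+\lambda e_a$. In the process started from $x$, let $E_h$ be the event that $a$ is not selected before stage $h$ and
\[
\theta_h-\lambda<x_a+W_h\le\theta_h .
\]
If $a$ is selected from $x+\lambda e_a$ but not from $x$, then some $E_h$ occurs and $a$ is left out afterwards. Condition on the thresholds and on the noise of $a$ before stage $h$, and use $\bar F(z-\eta_h\lambda)-\bar F(z)\le(e^{\eta_h\lambda}-1)\bar F(z)$. This gives
\[
\P(E_h)\le(e^{\eta_h\lambda}-1)\,s_{h,a}(x)\le\eta_h\lambda e^{\eta_0\lambda}\,s_{h,a}(x).
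\]
The event $E_h$ depends only on the noise up to stage $h$. On $E_h$, all values remaining after stage $h$ are at most $\theta_h$, so $a$ is within $\lambda$ of the largest. Multiply by \eqref{eq:leftout} and sum over $h$.
\end{proof}

The bound on $\Gamma_0$ needs a comparison between two depths within the first block.

\begin{lem}[First block]\label{lem:first}
Let $P_a(i)=\P(\tau^{-1}(a)\le i)$ and $J=j_1$. For every $x$ and $1\le c\le J$,
\[
\sum_a\frac{P_a(c)}{P_a(J)}\le\frac{20\,cm}{J}.
\]
\end{lem}

\begin{proof}
The cases $c=J$ and $J=m$ are immediate, so let $c<J<m$ and put $b=J-1\ge J/2$. Only stage $0$ matters, and by rescaling $x$ we may take $\eta_0=1$. Fix $a$, and let $\zeta_i$ be the $i$-th largest perturbed value among the other objects. Then $P_a(i)=\E\,\bar F(\zeta_i-x_a)$ for $i\le J$.

Condition on $\zeta_b$ and on the set of $b-1$ other objects that exceed it. Their excesses over $\zeta_b$ are independent. Each stochastically dominates a standard exponential variable, because $\bar F(z+u)\ge e^{-u}\bar F(z)$ for $u\ge0$. For $c<b$, the $c$-th smallest of $b-1$ independent uniform variables on $[0,1]$ has mean $c/b$. Therefore
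\[
\E\,e^{-\zeta_c}\le\frac cb\,\E\,e^{-\zeta_b},
\]
and this is trivial for $c=b$.

Let $z$ be the median of $\zeta_{b+1}$, and for $u\ge0$ let $X_u$ count the other objects whose value exceeds $z-u$. This is a sum of independent Bernoulli variables with odds $e^{x_{a'}-z+u}$, $a'\ne a$. So $\P(X_u=i)$ is proportional, as a function of $i$, to $e^{ui}\,\P(X_0=i)$. Since $\P(X_0\ge b+1)=1/2$,
\[
\P(\zeta_b\le z-u)=\P(X_u\le b-1)\le\frac{e^{u(b-1)}\,\P(X_0\le b-1)}{e^{u(b+1)}\,\P(X_0\ge b+1)}\le e^{-2u}.
\]
Thus $\E\,e^{z-\zeta_b}\le1+\int_0^\infty e^ue^{-2u}\,du=2$. Combining these bounds,
\[
P_a(c)\le e^{x_a}\,\E\,e^{-\zeta_c}\le\frac{4c}J\,e^{x_a-z},\qquad
P_a(J)\ge\tfrac12\bar F(z-x_a)\ge\tfrac14\min\{1,e^{x_a-z}\}.
\]
Hence $P_a(c)/P_a(J)\le4P_a(c)+16c/J$. Sum over $a$, using $\sum_aP_a(c)=c\le cm/J$.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:var}.}
\begin{proof}
Since $Q_0M_0=k$ and $j_1>k/3$, every position of block $0$ has $r_i\ge k/(16j_1)$. So $o_a\ge kP_a(j_1)/(16j_1)$, while $s_{0,a}=P_a(c_0)$. Lemma~\ref{lem:first} gives $\Gamma_0\le320\,c_0m/k=320\,c_0/Q_0$.

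Now let $1\le h\le\ell$. Objects with $P_a(j_h)\ge1/2$ have $o_a\ge Q_h/32$, by Lemma~\ref{lem:blocks}(d). As $\sum_as_{h,a}=c_h$, they contribute at most $32c_h/Q_h$ to $\Gamma_h$. There are at most $2M_h$ other objects, because $\sum_a(1-P_a(j_h))=M_h$. The positions $j_h<i\le j_h+c_h$ satisfy
\[
r_i\ge\min\Big\{1,\frac{Q_hM_h}{16L_hc_h}\Big\}.
\]
For $h<\ell$ this comes from the term $1/b_h$ in $\bar r_i$, and for $h=\ell$ from the term $1/(uL)$. So every object has $s_{h,a}/o_a\le1+16L_hc_h/(Q_hM_h)$. The other objects thus contribute at most $2M_h+32L_hc_h/Q_h$, which completes the proof.
\end{proof}

\end{document}
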